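# Estimation Under Edit Distance: Barriers at the Nearest Neighbor Factor of Two

Claude

*Autonomous unpublished manuscript*

*Abstract*—For a bounded metric loss, under mild continuity conditions, the nearest neighbor estimate has large sample risk at most twice the Bayes risk $R^*$. We ask whether the factor two can be reduced when the parameter is a binary string of length at most $m$ and the loss is the edit distance with unit costs.

Fix $\epsilon>0$. It will be shown that, for some $c>0$ and all large $m$, no rule using the parameters of at most $m^{c/\log\log m}$ neighbors has risk at most $(2-\epsilon)R^*$ for every distribution. It will also be shown that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O(\log\log s)})$, no polynomial-time algorithm guarantees the factor $2-\epsilon$, even when the distribution is given explicitly.

Under the same complexity assumption, two is the exact polynomial-time approximation threshold for the median string, the center string, and sum-of-pairs multiple sequence alignment, all with unit costs on a binary alphabet.

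## I. Introduction

Let $(x,\theta),(x_1,\theta_1),\dots,(x_n,\theta_n)$ be independent and identically distributed, with the observations in a separable metric space. An estimate $\hat\theta$ of $\theta$, formed from $x$ and the $n$ samples, has risk $R_n=E\,L(\theta,\hat\theta)$. The Bayes risk $R^*$ is the least risk attainable when the distribution is known. Cover [1] proved, for a bounded metric $L$ and under a continuity condition, that copying the parameter of the nearest neighbor of $x$ gives a limiting risk of at most $2R^*$. For squared error he obtained $(1+1/k)R^*$ by averaging $k$ neighbors. His paper gives no such improvement for a metric loss.

For Euclidean and Hamming loss an improvement is now known. A number of samples depending on $\epsilon$, and not on the dimension, determines with high probability a point whose expected loss is within $1+\epsilon$ of the minimum [2]–[4]. In speech recognition, character recognition, and the comparison of genetic sequences, however, the parameter is a string and the usual loss is the edit distance. The Bayes estimate is then called a median string.

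The factor two has its own history in that subject. Choosing the best of $N$ given strings approximates their median within a factor of two, by the triangle inequality argument of [1]. Gusfield [5] used the same device to approximate an optimal sum-of-pairs multiple alignment within $2-2/N$. Bafna, Lawler, and Pevzner [6] improved this to $2-l/N$ for every fixed $l$, which still tends to two. The exact problems are NP-hard [7], [8]. Chakraborty, Das, and Krauthgamer [9] obtained a constant below two for medians of permutations and left the case of general strings open. We know of no earlier result excluding even a polynomial-time approximation scheme for the median string or for sum-of-pairs alignment with unit costs.

The purpose of this paper is to establish two barriers at the factor two. The first, in Section IV, is unconditional and concerns the number of neighbors. The second, in Section V, concerns computation and rests on the complexity assumption stated in the abstract. Both follow from an encoding constructed in Section III.

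Several ingredients of the encoding are borrowed. Khot and Naor [10] exploited the low cost of shifts in edit distance, and Andoni, Krauthgamer, and Onak [11] nested shifts at many scales to prove query lower bounds. Chen *et al.* [12] encoded interactive proofs in longest common subsequences. The identity (4) below is the folding step of the inner product argument of Bootle *et al.* [13], a relative of the sum-check protocol [14]. Our labels are the vertices of a mod 2 homology cover of a graph, whose Hamming geometry was used in [15]. What is added here is a way of transmitting the messages of a proof as shifts, so that true claims give strings near a common center and contradictory claims give strings almost four times as far apart.

## II. Preliminaries

An *alignment* of two strings is a two-row array obtained by inserting gaps into them, with no column consisting of two gaps. Two positions in the same column form an *aligned pair*. The *cost* is the number of columns that do not hold two equal letters. The edit distance $L$ is the least cost of an alignment. Logarithms are to base two.

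A *multiple alignment* of $\theta_1,\dots,\theta_N$ is a similar array with $N$ rows. After their common gaps are removed, rows $i$ and $j$ form an alignment, whose cost we call $C_{ij}$. Define

$$
\mathrm{MED}=\min_a\frac1N\sum_i L(\theta_i,a),\qquad
\mathrm{CEN}=\min_a\max_i L(\theta_i,a),\qquad
\mathrm{SP}=\min\frac1{2N^2}\sum_{i,j}C_{ij}. \tag{1}
$$

The last minimum is over multiple alignments. The string $a$, like every estimate in this paper, may have any length and may use any alphabet containing $0$ and $1$. These are the median string, center string, and normalized sum-of-pairs values. In particular, MED is the Bayes risk when $\theta$ is uniform on the list and independent of $x$.

We shall need two known facts. The first is the star construction of [5].

*Lemma 1:* $\mathrm{SP}\le\mathrm{MED}\le\mathrm{CEN}$.

*Proof of Lemma 1:* Align each $\theta_i$ optimally with $a$. Merge the alignments, using one column for each letter of $a$ and a separate column for each inserted letter. Wherever rows $i$ and $j$ differ, one of them differs from the row of $a$. Hence $C_{ij}\le L(\theta_i,a)+L(\theta_j,a)$, and summing gives the first inequality. The second is immediate. ∎

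The second fact is a consequence of the PCP theorem proved by Feige, Halldórsson, Kortsarz, and Srinivasan [16]. Call a graph *$\kappa$-uncolorable* if every assignment of three colors to its vertices leaves at least a fraction $\kappa$ of its edges monochromatic.

*Lemma 2:* There is a constant $\kappa>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from $\kappa$-uncolorable 5-regular graphs.

## III. An Encoding of Tables by Strings

Let $J\ge1$, $h\ge0$, and $K\ge4$ be integers.

*Definition 1:* A *table* is a $J$-tuple $f$ of functions $f_j:\{1,\dots,K\}\to\{0,1\}$. A *claim* is a $J$-tuple $b$ of pairs $(y_j,\beta_j)\in\{1,\dots,K\}\times\{0,1\}$. The index $j$ is called a *track*. The table *satisfies* the claim if $f_j(y_j)=\beta_j$ in every track. Two claims *conflict* if in some track they have the same $y_j$ and different $\beta_j$.

*Definition 2:* Let $F=(f^g)$ be a family of tables and $B=(b^g)$ a family of claims, both indexed by $g\in\mathbb Z_3^h$. We say that $F$ *fits* $B$ if there is a $\sigma\in\mathbb Z_3^h$ such that $f^g$ satisfies $b^{g+\sigma}$ for every $g$.

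When $h=0$ a family has one member, and fitting is the same as satisfying.

*Theorem 1:* Fix $J$, $h$, and $0<\delta<1$. There is a constant $C\ge1$ such that, for every $K\ge4$, there are positive integers $r$ and $m\le K^{C\log\log K}$ and maps

$$F\mapsto a(F)\in\{0,1\}^m,\qquad B\mapsto\theta(B)\in\{0,1\}^m,$$

all computable in time polynomial in $m$, with the following properties.

Each position of $\theta(B)$ carries an index $g$, hence the claim $b^g$, and a binary *label*. All such labels, for all $B$, have the same length and are at even Hamming distance from one another. Call two positions *close* if their labels are at distance at most two. Then:

(a) If $F$ fits $B$, then $L(a(F),\theta(B))\le(1+\delta)r$.

(b) An alignment of $\theta(B)$ and $\theta(B')$ with $\eta m$ close aligned pairs has cost at least $4(1-2\eta)r$.

(c) In any alignment of $\theta(B)$ and $\theta(B')$, at most $\delta m$ aligned pairs are close and carry conflicting claims.

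*Remarks:* Each string will list the outcomes of all runs of a procedure that repeatedly halves the size of a table or claim. To preserve satisfaction, each halving needs a short message that depends on both the table and the claim. Neither string contains this message. The alignment supplies it, as the amount by which one string is shifted against the other.

*Proof of Theorem 1:* We give the construction in three steps and then verify (a), (b), and (c). Constants implied by $O(\cdot)$ depend only on $J,h,\delta$.

*Step 1: Rounds.* Put $\ell=\lceil\log K\rceil$. By Bertrand's postulate choose primes

$$
p\in[8\ell/\delta,\ 16\ell/\delta],\qquad q\in[12\ell'/\delta,\ 24\ell'/\delta],\qquad\text{where }\ell'=\lceil\log p\rceil. \tag{2}
$$

A *table state* consists of a pair $(\xi,\alpha)$ in each track, and a *claim state* of a pair $(\zeta,\beta)$ in each track. Here $\xi,\zeta$ are vectors and $\alpha,\beta$ are scalars over the current field. The table state satisfies the claim state if $\langle\xi,\zeta\rangle+\alpha=\beta$ in every track. Two claim states conflict if in some track they have the same $\zeta$ and different $\beta$.

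Initially the field is $\mathbb F_p$ and the vectors have length $2^\ell$. The function $f_j$ gives the pair $(\xi,0)$, where $\xi$ lists its values and is padded with zeros. The pair $(y_j,\beta_j)$ gives $(e_{y_j},\beta_j)$, where $e_y$ is a coordinate vector. Satisfaction and conflict then agree with Definition 1.

A *folding round* uses two field elements $u_0,u_2$ for each track, called *masks*, and one field element $t$ common to all tracks, called the *challenge*. Split the vectors into halves, $\xi=(\xi_0,\xi_1)$ and $\zeta=(\zeta_0,\zeta_1)$, and replace the states by

$$
\begin{aligned}
(\xi,\alpha)&\mapsto(t\xi_0+\xi_1,\ u_0+t\alpha+t^2u_2),\\
(\zeta,\beta)&\mapsto(\zeta_0+t\zeta_1,\ u_0+t\beta+t^2u_2).
\end{aligned} \tag{3}
$$

Such a round has two properties.

(P1) Suppose that a table state satisfies a claim state. There are offsets, depending only on these states, such that satisfaction persists whenever the challenges agree and the claim's masks equal the table's masks plus the offsets.

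(P2) Suppose that two claim states conflict, and fix arbitrary masks for each. They still conflict after a common challenge $t$, except for at most a fraction $\gamma$ of the values of $t$.

For (P1), the offsets are $\langle\xi_1,\zeta_0\rangle$ for $u_0$ and $\langle\xi_0,\zeta_1\rangle$ for $u_2$, because

$$
\langle t\xi_0+\xi_1,\ \zeta_0+t\zeta_1\rangle
=\langle\xi_1,\zeta_0\rangle+t\langle\xi,\zeta\rangle+t^2\langle\xi_0,\zeta_1\rangle. \tag{4}
$$

For (P2), take a track with a conflict. The new vectors are equal. The difference of the new scalars is a polynomial in $t$ of degree at most two with a nonzero linear coefficient. We may therefore take $\gamma$ to be $2$ divided by the size of the field.

Perform $\ell$ folding rounds, after which $\xi$ and $\zeta$ are scalars. Next comes one round that passes to the field $\mathbb F_q$. It has no masks and has a challenge $t\in\mathbb F_q$. For $\beta\in\{0,\dots,p-1\}$ with binary digits $\beta^{(i)}$, put

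$$H_t(\beta)=\sum_{i=0}^{\ell'-1}\beta^{(i)}t^i\in\mathbb F_q.$$

In each track make the replacements

$$
(\xi,\alpha)\mapsto\big((H_t(\xi y+\alpha))_{y\in\mathbb F_p},\ 0\big),\qquad
(\zeta,\beta)\mapsto(e_\zeta,\ H_t(\beta)), \tag{5}
$$

padding the vectors with zeros to length $2^{\ell'}$. Property (P1) is immediate. Property (P2) holds with $\gamma=\ell'/q$, since distinct values of $\beta$ give distinct polynomials of degree less than $\ell'$.

Finally perform $\ell'$ folding rounds over $\mathbb F_q$. By (2), the values of $\gamma$ for all the rounds have sum

$$\frac{2\ell}{p}+\frac{3\ell'}{q}\le\frac\delta2. \tag{6}$$

*Step 2: Labels.* A final table state is a $J$-tuple of nonvertical lines in $\mathbb F_q^2$, and a final claim state is a $J$-tuple of points. Let $\Gamma$ be the bipartite graph on all such tuples in which adjacency means satisfaction. It has $q^{3J}$ edges. It is connected: every table state has a neighbor, and any two claim states can be joined through a third whose abscissas differ from theirs in every track.

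Regard sets of edges as vectors over $\mathbb F_2$. Let $Z$ be the subspace of sets having even degree at every vertex, and fix a basis of $Z$. For each vertex $v$, fix a path $c_v$ from a common root to $v$.

The *label* of a final state $v$, with a final mask $u\in Z$, is the vector $c_v+u$, followed by the binary representations of all the challenges that were used, with each bit of these representations repeated four times. We use fixed-length representations. Since $q=O(\log\ell)$, labels have a common length $D=O(\ell\log\ell)$. They have two properties.

(P3) Suppose that the table state $v$ satisfies the claim state $v'$ and that the challenges agree. There is an offset in $Z$, depending only on $v,v'$, which when added to the claim's final mask makes the labels differ in exactly one bit.

Indeed, if $e$ is the edge $vv'$, take the offset $c_v+c_{v'}+e$.

(P4) The labels of any two claim states are at even distance. If the distance is at most two, then all their challenges agree and the final states do not conflict.

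To see this, let the states be $v,v'$ and the final masks $u,u'$. The set $c_v+u+c_{v'}+u'$ has even degree at every table vertex. Each edge has exactly one such endpoint, so the set has even size. The challenge bits contribute a multiple of four to the distance. If the distance is at most two, the challenges therefore agree and the set has size zero or two. In the first case $v=v'$. In the second the set is a path from $v$ to $v'$ through one table state, which satisfies both. Neither case permits a conflict.

*Step 3: Strings.* For a label $w$ define the *word*

$$W(w)=1^8\,0^{20}w_1\,0^{20}w_2\cdots0^{20}w_D\,0^{20}, \tag{7}$$

of length $\lambda=21D+28$. We call the initial run $1^8$ its *header*.

A *transcript* is a sequence of digits in the following order:

1. $h$ mask digits, read modulo 3, specifying $g\in\mathbb Z_3^h$.
2. For each round of Step 1 in turn, its mask digits, read modulo the size of the field, followed by its challenge.
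3. $\dim Z$ mask digits, read modulo 2, specifying the final mask.

A challenge ranges over its field, ordered in a fixed way. Every mask digit ranges over $\{0,\dots,T-1\}$, where

$$T=\lceil 2\lambda MP/\delta\rceil,\qquad P=\max(p,q), \tag{8}$$

and $M=h+2J(\ell+\ell')+\dim Z=O(\ell)$ is the number of mask digits. Let $r$ be the number of transcripts and put $m=\lambda r$. A transcript has $O(\ell)$ digits, each with $\ell^{O(1)}$ values, so

$$K\le m\le 2^{O(\ell\log\ell)}=K^{O(\log\log K)}.$$

Given $B$ and a transcript, start with $b^g$, carry out the rounds, and form the word of the resulting label. The string $\theta(B)$ is the concatenation of these words in the lexicographic order of the transcripts. Every position of a word carries its index $g$ and its label. The string $a(F)$ is formed in the same way from the tables $f^g$. Both are computable in time polynomial in $m$.

*Proof of (a).* Call a transcript $z$ *interior* if all its mask digits are less than $T-P$. By (8), at most a fraction $MP/T\le\delta/(2\lambda)$ of the transcripts are not interior.

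For interior $z$ construct a transcript $\phi(z)$ from left to right, running $F$ on $z$ and $B$ on $\phi(z)$. Copy each challenge. To the initial mask digits add the coordinates of $\sigma$ from Definition 2. To the mask digits of each round add the offsets of (P1), and to the final mask digits add the coordinates of the offset of (P3). Each offset is represented by its least nonnegative residue, so all digits stay in range. Satisfaction holds throughout, and the word of $a(F)$ at $z$ differs from the word of $\theta(B)$ at $\phi(z)$ in one letter.

The amount added to a digit depends only on earlier digits of $z$. If two transcripts first differ at some digit, their images therefore first differ at that digit, and in the same direction. Thus $\phi$ is strictly increasing.

Align the corresponding words, and delete or insert all the others. The cost is at most

$$r+2\lambda\cdot\frac{\delta r}{2\lambda}=(1+\delta)r.$$

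*Proof of (b).* To each word of $\theta(B)$ associate the run of columns from its first letter to its last. These runs are disjoint. We show that a word $W(w)$ whose run costs at most three contributes at least $\lambda/2$ close aligned pairs.

Divide its header into four consecutive pairs of letters. The columns spanned by one of these pairs have cost zero, so that pair is aligned with two adjacent ones of $\theta(B')$. Adjacent ones occur only in headers. Let $W(w')$ be the word containing them.

Number the positions of the two strings so that $W(w)$ and $W(w')$ both occupy $1,\dots,\lambda$. After each column, consider the difference between the numbers of the last positions reached in the two strings. At the matched header pair its absolute value is at most six. It changes by one at each gap and is otherwise constant. Its absolute value is therefore at most nine throughout the run. Consequently at least $\lambda-18-3\ge\lambda/2$ positions of $W(w)$ are aligned with positions of $W(w')$.

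Suppose that $w_i\ne w'_i$. At position $8+21i$ one word has a one, while the other has only zeros within distance twenty of that position. By the bound of nine, the column containing this one lies in the run and has cost one. The same bound shows that different indices $i$ give different columns. Hence $w$ and $w'$ differ in at most three places, and by evenness in at most two. All the aligned pairs just counted are close.

It follows that at most $2\eta m/\lambda=2\eta r$ words have runs of cost at most three. Every other run costs at least four, which proves (b).

*Proof of (c).* Consider a close aligned pair carrying conflicting claims. By (P4), its two transcripts have the same challenges, and its final states do not conflict. There is therefore a round in which the pair *loses* the conflict: the states conflict before the round and not after it.

Fix a round. Divide each string into *blocks*, each consisting of the positions whose transcripts agree in all digits preceding the challenge of this round. The blocks are intervals. If there are $Q$ of them in each string, each has length $m/Q$, shared equally among the values of the challenge.

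Aligned pairs occur in at most $2Q-1$ pairs of blocks, since both block numbers are nondecreasing along the alignment. Within one pair of blocks, the two states entering the round and the two sets of masks are fixed. By (P2), the conflict can be lost for at most a fraction $\gamma$ of the common challenges. This accounts for at most $\gamma m/Q$ aligned pairs.

Thus at most $2\gamma m$ of the pairs under consideration lose the conflict in this round. Summing over the rounds and using (6) proves (c). ∎

## IV. Rules Using Many Neighbors

By a *$k$-neighbor rule* we mean any estimate that depends on $x,x_1,\dots,x_n$, on the parameters of the $k$ nearest neighbors of $x$, and on independent randomization. No limit is placed on its computation.

*Theorem 2:* For every $0<\epsilon<1$ there is a $c>0$ such that the following holds for all sufficiently large $m$. For every

$$k\le m^{c/\log\log m},$$

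every $n\ge k$, and every $k$-neighbor rule, there is a distribution with $x$ uniform on $[0,1]$ and $\theta$ a binary string of length at most $m$ for which

$$R_n>(2-\epsilon)R^*. \tag{9}$$

For this distribution the single nearest neighbor has risk at most $2R^*$.

*Proof of Theorem 2:* Choose $0<\delta<1/2$ so small that

$$2(1-\delta)(1-2\delta)>(2-\epsilon)(1+\delta). \tag{10}$$

Apply Theorem 1 with $J=1$ and $h=0$. Put $c=1/(2C)$ and $K=\lfloor m^{2c/\log\log m}\rfloor$. For large $m$ we have $4\le K\le m$ and $k\le\delta K$, and the encoded strings have length at most $m$.

Write $\theta_{y,\beta}$ for the string of the claim $(y,\beta)$. In an alignment of $\theta_{y,0}$ and $\theta_{y,1}$, every aligned pair carries conflicting claims. Parts (c) and (b) give

$$L(\theta_{y,0},\theta_{y,1})\ge4(1-2\delta)r. \tag{11}$$

For each table $f$, consider the distribution in which $y$ is uniform on $\{1,\dots,K\}$ and independent of $x$, and $\theta=\theta_{y,f(y)}$. By part (a), the constant estimate $a(f)$ shows that

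$$R^*\le(1+\delta)r. \tag{12}$$

Now choose $f$ uniformly at random. With probability at least $1-k/K\ge1-\delta$, the index $y$ of the test pair differs from the indices of all $k$ neighbors. On this event $f(y)$ is a fair bit, conditionally on $y$ and on everything available to the rule. By (11) and the triangle inequality, the conditional expected loss is

$$\tfrac12L(\theta_{y,0},\hat\theta)+\tfrac12L(\theta_{y,1},\hat\theta)\ge2(1-2\delta)r.$$

Some $f$ therefore has $R_n\ge2(1-\delta)(1-2\delta)r$. Together with (10) and (12), this proves (9).

The parameter of the nearest neighbor is here an independent copy of $\theta$. The triangle inequality through a Bayes estimate gives the last assertion. ∎

*Remarks:* The distributions in the proof form a finite family that does not depend on $n$. For any sequence of $k$-neighbor rules, one member therefore satisfies $\limsup_n R_n>(2-\epsilon)R^*$. All members satisfy the continuity conditions of [1], since the conditional law of $\theta$ does not depend on $x$.

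Squaring the loss does not restore the factor $1+1/k$. For the loss $L^2$, part (a) gives $R^*\le(1+\delta)^2r^2$, while $E\,L^2\ge(E\,L)^2$. The lower bound (9) then holds with $4-\epsilon$ in place of $2-\epsilon$.

## V. Rules Using Polynomial Time

We now give the statistician the whole distribution and restrict only the computation.

*Theorem 3:* Fix $0<\epsilon<1$. From a 5-regular graph with vertex set $V$ one can compute, in deterministic time $|V|^{O(\log\log|V|)}$, a positive integer $r$ and a list of binary strings of equal length such that:

1. If the graph is 3-colorable, then $\mathrm{SP}\le\mathrm{MED}\le\mathrm{CEN}\le(1+\epsilon)r$.
2. If the graph is $\kappa$-uncolorable, then $\mathrm{CEN}\ge\mathrm{MED}\ge\mathrm{SP}\ge(2-\epsilon)r$.

The proof examines a multiple alignment one column at a time. The next lemma shows that a column with many close pairs contains a large set of mutually close positions. The lemma after it shows that such a set must contain many conflicts.

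*Lemma 3:* Suppose that some of $N$ rows carry binary labels, all at even Hamming distance from one another. Suppose that $\eta N^2$ ordered pairs of labeled rows, equal rows included, are at distance at most two. Then at least $\eta^2N/5$ labeled rows are mutually at distance at most two.

*Proof of Lemma 3:* Let $\nu N$ be the largest number of rows with labels in one Hamming ball of radius one. Choose three rows $i,j,j'$ independently and uniformly. By the Cauchy–Schwarz inequality, with probability at least $\eta^2$ all three are labeled and both $j$ and $j'$ are within distance two of $i$. The probability that $j$ and $j'$ have equal labels is at most $\nu$.

Now fix $j,j'$ with different labels, and regard labels as sets. By translation, take their labels to be $\varnothing$ and $U$. A suitable $i$ can exist only if $|U|$ is two or four. Its label must then be empty or a two-element set meeting $U$. It therefore lies within distance one of $\{e\}$ for some $e\in U$, an event of probability at most $4\nu$.

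Hence $\eta^2\le5\nu$. The rows in a ball of radius one are mutually at distance at most two. ∎

For a regular graph with arbitrarily oriented edges, define a random pair $(\mathbf v,\mathbf w)\in V^h\times V^h$ as follows. Choose a coordinate $j$ and an edge $(v,w)$ uniformly. Set $v_j=v$ and $w_j=w$, and choose all other coordinates independently and uniformly. Call this the *edge test*.

*Lemma 4:* Let the graph be regular and $\kappa$-uncolorable. Let $0<\mu<1$, and suppose that $(1-\kappa/4)^h<\mu/2$. For every $S\subseteq V^h$ of density at least $\mu$ and every map $g:S\to\mathbb Z_3^h$, the edge test satisfies

$$
\Pr\{\mathbf v,\mathbf w\in S,\ g_j(\mathbf v)=g_j(\mathbf w)\}\ \ge\ \kappa',
\qquad \kappa'=\frac{\kappa}{2h}\Big(\frac{\mu}{6h}\Big)^2. \tag{13}
$$

*Proof of Lemma 4:* Call $v$ *heavy in coordinate $j$* if at least a fraction $\mu/(2h)$ of the tuples with $v_j=v$ belong to $S$. The members of $S$ having a nonheavy coordinate have density at most $\mu/2$ in $V^h$. The product of the $h$ heavy sets therefore has density at least $\mu/2$. Hence in some coordinate $j$ more than a fraction $1-\kappa/4$ of the vertices are heavy. By regularity, at most a fraction $\kappa/2$ of the edges have an endpoint that is not heavy in this coordinate.

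Color each heavy vertex $v$ with the most frequent value of $g_j$ among the members of $S$ having $v_j=v$. Color the other vertices arbitrarily. At least a fraction $\kappa/2$ of the edges are monochromatic and have two heavy endpoints. Given this coordinate and such an edge, the event in (13) has probability at least $(\mu/(6h))^2$. ∎

*Proof of Theorem 3:* Put $\tau=\epsilon/8$ and $\mu=\tau^4/5$. Choose $h$ and $\kappa'$ as in Lemma 4, and put $\delta=\tau\kappa'$. These constants do not depend on the graph.

Orient the edges, and partition them greedily into nine matchings. Apply Theorem 1 with $J=9h$, using one track for each coordinate $j$ and each matching. The arguments of the tables are the pairs $(e,c)$, with $e$ an edge and $c\in\mathbb Z_3$, together with one extra symbol $*$. Thus $K=O(|V|)$.

For $\mathbf v\in V^h$ and $g\in\mathbb Z_3^h$, define a claim $b_{\mathbf v}^g$, which asserts that $v_j$ has color $g_j$ for every $j$. In the track belonging to $j$ and a given matching, its entry is

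$$
\begin{cases}
((e,g_j),\,0)&\text{if $v_j$ is the first endpoint of an edge $e$ of the matching},\\
((e,g_j),\,1)&\text{if $v_j$ is the second endpoint of an edge $e$ of the matching},\\
(*,\,0)&\text{if the matching misses $v_j$}.
\end{cases} \tag{14}
$$

If $v_j$ and $w_j$ are adjacent and $g_j=g'_j$, then $b_{\mathbf v}^g$ and $b_{\mathbf w}^{g'}$ conflict.

Let $B_{\mathbf v}=(b_{\mathbf v}^g)_g$. The output consists of $r$ and the $N=|V|^h$ strings $\theta(B_{\mathbf v})$. The time bound follows from Theorem 1.

*The colorable case.* Let $\chi:V\to\mathbb Z_3$ be a proper coloring. In every track belonging to coordinate $j$, let the table $f^g$ take the value one at $(e,c)$ exactly when the second endpoint $w$ of $e$ has $\chi(w)+g_j=c$. Let it take the value zero at $*$.

Since the coloring is proper, $f^g$ satisfies $b_{\mathbf v}^{g+\sigma}$ for every $g$, where $\sigma=(\chi(v_1),\dots,\chi(v_h))$. Thus the single family $F=(f^g)$ fits every $B_{\mathbf v}$. Part (a) of Theorem 1 gives $\mathrm{CEN}\le(1+\delta)r\le(1+\epsilon)r$.

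*The uncolorable case.* Fix any multiple alignment of the strings. For a column $\omega$, let $\rho_\omega$ be the fraction of rows holding a letter. Let $\eta_\omega$ be the fraction of the $N^2$ ordered pairs of rows holding close positions. Then

$$\eta_\omega\le\rho_\omega^2,\qquad\sum_\omega\rho_\omega=m. \tag{15}$$

Call the column *dense* if $\eta_\omega>\tau^2$. A column that is not dense has $\eta_\omega\le\tau\sqrt{\eta_\omega}\le\tau\rho_\omega$. Such columns contribute at most $\tau m$ to $\sum_\omega\eta_\omega$.

In a dense column, Lemma 3 supplies a set $S\subseteq V^h$ of density at least $\mu$ whose positions are mutually close. Each of these positions carries an index $g$. By Lemma 4 and (14), with probability at least $\kappa'$ the edge test selects two rows whose positions in this column are close and carry conflicting claims.

For any fixed pair of rows, part (c) of Theorem 1 permits at most $\delta m$ columns with close positions and conflicting claims. Taking the expectation over the edge test shows that there are at most $\delta m/\kappa'=\tau m$ dense columns. Hence

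$$\sum_\omega\eta_\omega\le2\tau m. \tag{16}$$

The left side is the average number of close aligned pairs over all ordered pairs of rows. Averaging part (b) of Theorem 1 now gives

$$\frac1{2N^2}\sum_{i,j}C_{ij}\ge2(1-4\tau)r=(2-\epsilon)r.$$

Thus $\mathrm{SP}\ge(2-\epsilon)r$. Lemma 1 supplies the remaining inequalities in both cases. ∎

*Corollary 1 of Theorem 3:* Fix $0<\epsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O(\log\log s)})$, where $s$ is the input length, no deterministic polynomial-time algorithm approximates any one of MED, CEN, and SP within the factor $2-\epsilon$. This holds for binary strings of equal length.

*Proof of Corollary 1:* Apply Theorem 3 with $\epsilon/4$. Since

$$(2-\epsilon)(1+\epsilon/4)\le2-\epsilon/2<2-\epsilon/4, \tag{17}$$

such an algorithm would distinguish the two cases of Lemma 2 in time $|V|^{O(\log\log|V|)}$. ∎

*Corollary 2 of Theorem 3:* Fix $0<\epsilon<1$, and let the observation $x$ be constant. Suppose that a randomized estimator, given $m$ and access to independent samples, runs in time polynomial in $m$ and has risk at most $(2-\epsilon)R^*$ for every distribution on $\{0,1\}^m$. Then every problem in NP has a randomized algorithm with one-sided error and running time $s^{O(\log\log s)}$.

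*Proof of Corollary 2:* Apply Theorem 3 with $\epsilon/4$, and supply the estimator with uniform samples from the list. Compute the average distance from its output to the list, and accept if this is less than $(2-\epsilon/4)r$. A $\kappa$-uncolorable graph is never accepted. By (17) and Markov's inequality, a colorable graph is accepted with probability at least $\epsilon/8$. A constant number of repetitions completes the proof. ∎

*Remarks:* The factor two is attained in polynomial time for all three problems. For MED it is attained by the best member of the list, and for CEN by any member. For SP it is attained by the star alignment around the best member [5]. Thus the constant in Corollary 1 cannot be increased.

## VI. Conclusions

For binary strings under unit-cost edit distance, no fixed improvement on the nearest neighbor factor of two can be guaranteed

- from $m^{c/\log\log m}$ neighbors, whatever computation is allowed, where $m$ is large and $c>0$ depends on the improvement sought; or
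- in deterministic polynomial time, even with the distribution known, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O(\log\log s)})$.

Under the latter assumption, two is also the best constant for the center string and for sum-of-pairs multiple alignment.

These are worst-case statements, and the strings used to prove them are highly repetitive. We have not determined the exact number of neighbors needed to improve on two. The reduction takes slightly more than polynomial time, so it does not establish the computational result from $\mathrm P\ne\mathrm{NP}$ alone.
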